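# Between Sparsifiers and Spanners: Graph $p$-Energies in Turnstile Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimum cuts, effective resistances and shortest paths are the cases $p=1,2,\infty$ of one object, the $p$-energy $\sum_{uv} w_{uv}|x_u-x_v|^p$ of a graph. We study how many linear measurements of the edge weights are needed to sparsify this energy. Throughout, $p\ge 1$ is a fixed real number, weights are polynomially bounded, and $\tilde O$ hides a factor $(\epsilon^{-1}\log n)^{O(p)}$.

We show that every such graph has a reweighted subgraph with $\tilde O(n)$ edges that preserves the $p$-energy of all vectors within $1\pm\epsilon$. For $p>2$, Lewis weight sampling gives about $n^{p/2}$ edges. The subgraph can be found in *two passes* and $\tilde O(n)$ space, even when the stream increments and decrements weights.

A *single pass* has a threshold at $p=3/2$. Up to it, $\tilde O(n)$ measurements suffice. Beyond it, $\tilde O(n^{2-4/(2p+1)})$ suffice, and we prove that this exponent is optimal for linear sketches of real-weighted graphs. To our knowledge, the exponent was previously known only at $p=1$ and $p=2$.

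## 1. INTRODUCTION

A compressed graph is useful if it can still answer queries about how far apart two vertices are. The three standard notions of distance belong to a single family. For a weighted graph $G=(V,w)$ on $n$ vertices, let
$$\mathcal E_G(x)=\sum_{\{u,v\}} w_{uv}|x_u-x_v|^p,\qquad \mathrm{cap}_G(u,v)=\min\{\mathcal E_G(x): x_u-x_v=1\}.$$
The *capacity* $\mathrm{cap}_G$ is the minimum cut for $p=1$ and the inverse effective resistance for $p=2$. In an unweighted graph, $\mathrm{cap}_G^{-1/p}$ tends to the shortest path metric as $p\to\infty$. The intermediate distances are the flow metrics of [KK21].

Subgraphs of near-linear size preserve $\mathcal E_G$ for $p=1$ [BK96] and $p=2$ [SS08]. For other $p$, Lewis weight sampling [BLM89, CP15] gives about $n^{\max(1,p/2)}$ edges, and it has been applied to graphs in [ABKS21, KK21]. This bound is trivial for $p\ge4$.

When edges can be deleted, sparsifiers are computed from linear sketches, following Ahn, Guha and McGregor [AGM12]. Kapralov and Woodruff [KW14] built spanners in two passes. Using [KP12], they derived a two-pass spectral sparsifier in $n^{1+o(1)}$ space, and one pass was soon shown to suffice [KLM+14]. These algorithms need to see the weight of an edge at every update.

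Chen, Khanna and Li [CKL22] removed that assumption. They gave sketches of dimension $\tilde O(n)$ for $p=1$ (see also [LMW26]) and $\tilde O(n^{6/5})$ for $p=2$. Chen, Chen and Yang [CCY26] proved that $6/5$ is the right exponent.

This leaves three questions about the range between sparsifiers and spanners. Do sparsifiers of near-linear size exist throughout it? Where does a single sketch stop being small, and how fast does it then grow? Does a second pass help?

**Our results.**

We work in the turnstile model. Each update adds a positive or negative number to one weight. Every final weight is either $0$ or in $[1,W]$, where $W=n^{O(1)}$. In each pass our algorithms store linear measurements of $w$. Bounds on measurements hold for real weights, and bounds on bits hold for streams of polynomially many, polynomially bounded integer updates.

An *$\epsilon$-sparsifier* is a reweighted subgraph $H$ with $\mathcal E_H(x)=(1\pm\epsilon)\mathcal E_G(x)$ for all $x\in\mathbb R^V$. The exponent $p\ge1$ is fixed, and $\tilde O$ hides a factor $(\epsilon^{-1}\log n)^{O(p)}$.

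THEOREM 1. *Every graph with polynomially bounded weights has an $\epsilon$-sparsifier with $\tilde O(n)$ edges.*

THEOREM 2. *Such a sparsifier can be computed with high probability in two passes over a turnstile stream, using $\tilde O(n)$ measurements and bits of space.*

THEOREM 3. *Such a sparsifier can be computed with high probability in one pass. The number of measurements and bits is $\tilde O(n)$ if $p\le3/2$, and $\tilde O(n^{2-4/(2p+1)})$ if $p>3/2$.*

The last exponent is optimal even for a single distance query.

THEOREM 4. *Fix $p>3/2$ and $\alpha\ge1$. Consider a randomized linear sketch for graphs with real weights in $\{0\}\cup[1,2n^2]$. Suppose that for any pair named after sketching, it gives an $\alpha$-approximation of the pair's capacity with probability $2/3$. Then its dimension is $\Omega(n^{2-4/(2p+1)}/\log n)$.*

Thus, for linear sketches of near-linear dimension, the number of passes needed is one for $p\le3/2$ and two for every larger fixed $p$. Theorem 4 is not a bit lower bound for arbitrary streaming algorithms. We make no claims about running time, or about $p$ growing with $n$.

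**Techniques and earlier work.**

We sample each edge with probability proportional to its weight divided by its capacity. For $p=1$ and $p=2$ this is the rule of [FHHP11] and [SS08]. We analyze it for every $p$ by bounding a fat-shattering dimension with the girth argument that underlies spanners. The disjoint test functions in that proof resemble isolating cuts [LP20], and the union bound over scales follows [BLM89].

To sample from a stream we divide the weights by uniform random variables, as in precision sampling [AKO11]. We refine estimates of the capacities along a chain of graphs, as in [LMP13, KLM+14].

The two-pass algorithm uses short paths to certify that an edge is unimportant, as do [KP12, KW14]. Its first pass combines stars around random centers with a sampling lemma in the style of [KKT95]. Closely related ideas appear in [HKT+19] for connectivity and in [DFKL21, FHO22] for parallel spanner algorithms.

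The one-pass algorithm follows [CKL22] in combining vertex sampling [FKN21] with a sparsifier of the squared weights. The new step is Lemma 20, which explains the threshold $3/2$. The telescoping identity in our lower bound is due to [CCY26]. We apply it directly to arbitrary sketches, and we avoid their edges between distant blocks, which would be too expensive for large $p$.

**Organization.**

Section 2 collects tools. Section 3 proves Theorems 1 and 2, Section 4 proves Theorem 3, and Section 5 proves Theorem 4. Section 6 converts measurements into bits.

## 2. PRELIMINARIES

We assume that $n$ is large and that $1/n\le\epsilon<1$; for smaller $\epsilon$ the whole graph can be stored. Constants may depend on $p$. We write *whp* for probability $1-n^{-c}$, with $c$ as large as desired. A positive number is *polynomial* if it lies between $n^{-O(1)}$ and $n^{O(1)}$.

For a pair $f=\{u,v\}$ let $\Delta_f(x)=|x_u-x_v|$. Truncation does not increase energy, so capacities are attained in $[0,1]^V$. For every edge, $1\le w_e\le\mathrm{cap}_G(e)\le nW$.

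DEFINITION 5 (SCALING). *A scaling of $w$ is the vector $z_f=w_f/U_f$, where the $U_f$ are independent and uniform in $(0,1]$.*

A scaling is linear in $w$, and whp its nonzero entries are polynomial. For $t\in(0,1]$ we have $\mathbf E\min(1,t/U_f)=t(1+\ln(1/t))$. Hence for polynomial $\lambda$,
$$\Pr[z_f\ge\lambda]=\min(1,w_f/\lambda),\qquad \mathbf E\min(1,z_f/\lambda)=O(\log n)\min(1,w_f/\lambda).\tag{1}$$

Let $g=2\lceil\log_2n\rceil+2$. The next fact follows by repeatedly deleting nodes of degree at most two and then running breadth-first search.

FACT 6. *A multigraph with $N\le n$ nodes and more than $2N$ edges has a cycle of length at most $g$. Loops and pairs of parallel edges count as cycles.*

A set $\mathcal A\subseteq\mathbb R^N$ *$\delta$-shatters* a set $I$ of coordinates if there are levels $r_i$ with the following property. For every $\sigma\in\{\pm1\}^I$, some $a\in\mathcal A$ satisfies $\sigma_i(a_i-r_i)\ge\delta$ for all $i\in I$.

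THEOREM 7 ([ABCH97]). *Let $0<\delta\le B$. If $\mathcal A\subseteq[-B,B]^N$ does not $(\delta/8)$-shatter more than $m$ coordinates, then it contains an $\ell_\infty$ $\delta$-net of size $\exp(O((m+1)\log^2(2NB/\delta)))$.*

THEOREM 8 (COUNTSKETCH, [CCF02]). *Let $v$ have at most $n^2$ coordinates. From $O(k\log n)$ linear measurements one can whp estimate every coordinate within $\|v_{-k}\|_2/\sqrt k$. Here $v_{-k}$ is $v$ without its $k$ entries of largest magnitude.*

We also need a standard bit-testing sketch, in a form that never overestimates. Let $L=\lceil2\log_2n\rceil$.

LEMMA 9. *Let $z\ge0$ have at most $n^2$ coordinates. From $O(M\log^2n)$ linear measurements one obtains estimates $\hat z\le z$, of which $O(M\log n)$ are positive. If $\sum_f\min(1,z_f/\theta)\le M/2$, then whp $\hat z_f\ge z_f-2L\theta$ for all $f$.*

PROOF. Give the coordinates $L$-bit names and hash them into $M$ buckets, pairwise independently. Store the sum of each bucket. Also store its partial sums for each value of each bit of the name.

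To estimate $z_f$, take the sum of its bucket and subtract twice each of the $L$ partial sums that disagree with the name of $f$. If the rest of the bucket has mass $\eta$, the result lies in $[z_f-2L\eta,\ z_f-\eta]$. In particular, at most one estimate per bucket is positive.

Markov's inequality, applied to the terms $\min(1,z_{f'}/\theta)$, gives $\eta<\theta$ with probability at least $1/2$. Take the maximum over $O(\log n)$ repetitions. □

## 3. TWO PASSES: SAMPLING BY CAPACITIES

We first analyze an offline algorithm. We then reduce it to threshold queries about a scaling, and answer those queries in two passes.

### 3.1 Basic algorithm

Given numbers $\lambda(e)\ge w_e$, the algorithm runs $T$ independent rounds. In each round it picks every edge $e$ independently with probability $w_e/\lambda(e)$. Each pick adds $\lambda(e)/T$ to the weight of $e$ in the output $H$.

**Bounding the size.**

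CLAIM 10. *In a multigraph on $N\le n$ nodes, keep each edge $f$ independently with probability $\pi_f$. Call $f$ far if its endpoints are more than $g$ hops apart in the kept graph. Then $\mathbf E\sum_{f\text{ far}}\pi_f\le2N$.*

PROOF. Scan the edges while growing a subgraph $Q$. Call an edge *open* if its endpoints are more than $g$ hops apart in $Q$ when it is scanned. Add it to $Q$ if it is open and kept.

By Fact 6, $|Q|\le2N$. Whether $f$ is open does not depend on its own coin, so $\mathbf E|Q|=\mathbf E\sum_{f\text{ open}}\pi_f$. Every far edge is open. □

CLAIM 11. *Let $Q$ be a random graph with $\Pr[f\in Q]\le w_f/\Lambda$ for all $f$. The endpoints of a pair $e$ are within $h$ hops in $Q$ with probability at most $h^{p-1}\mathrm{cap}_G(e)/\Lambda$.*

PROOF. Let $x$ attain the capacity. By Hölder's inequality, a path of at most $h$ hops forces $\sum_{f\in Q}\Delta_f(x)^p\ge h^{1-p}$. This sum has expectation at most $\mathrm{cap}_G(e)/\Lambda$. □

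LEMMA 12. *The sum of $w_e/\mathrm{cap}_G(e)$ over the edges of $G$ is $O(|V|\log^pn)$.*

PROOF. Fix $\lambda$, and let $\Lambda=2g^{p-1}\lambda$ and $\pi_f=\min(1,w_f/\Lambda)$. An edge of capacity at most $\lambda$ has $\pi_e=w_e/\Lambda$. By Claim 11 it is far with probability at least $1/2$. By Claim 10, such edges therefore have total weight at most $4|V|\Lambda$. Sum over the $O(\log n)$ relevant powers of two $\lambda$. □

**Bounding the error.**

We allow capacities to be measured in a graph $G'$ with weights $w'\ge w$. Let $\mathcal P$ be a set of pairs with $\mathrm{cap}_{G'}(e)\ge\Lambda/16$. Orient each $e=(u,v)\in\mathcal P$ and define
$$a_e(x)=\Lambda^{1/p}(x_u-x_v),\qquad \mathcal A=\{a(x):\mathcal E_{G'}(x)\le1\}\subseteq[-16,16]^{\mathcal P}.$$

LEMMA 13. *If $\mathcal A$ $\delta$-shatters $I$, then $|I|\le64(4g/\delta)^p$.*

PROOF. The set $\mathcal A$ is convex and symmetric. Half the difference of the witnesses for $\sigma$ and $-\sigma$ is a point $a\in\mathcal A$ with $\sigma_ea_e\ge\delta$ on $I$. Restricted to $I$, the convex hull of these points has support function at least $\delta\|\cdot\|_1$, so it contains $[-\delta,\delta]^I$. Hence for every $\sigma$ there is a vector $x^\sigma$ with $\mathcal E_{G'}(x^\sigma)\le1$ and $a_e(x^\sigma)=\sigma_e\delta$ on $I$.

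For uniform $\sigma$, define the pseudometric
$$\rho(u,v)=\big(\Lambda\,\mathbf E_\sigma|x^\sigma_u-x^\sigma_v|^p\big)^{1/p}.$$
Then $\sum_fw'_f\rho(f)^p\le\Lambda$, and $\rho(e)=\delta$ for $e\in I$. Put $r=\delta/(4g)$. Let $Y$ be a maximal set of endpoints of $I$ whose pairwise distances are at least $2r$.

*The set $Y$ is small.* For $y\in Y$ let $b_y=\max(0,r-\rho(y,\cdot))$. This function changes by $r$ across a pair of $I$ containing $y$, so $\mathcal E_{G'}(b_y)\ge r^p\Lambda/16$. The functions $b_y$ are $1$-Lipschitz for $\rho$ and have disjoint supports, so each pair contributes to the energy of at most two of them. Thus $\sum_y\mathcal E_{G'}(b_y)\le2\Lambda$, and $|Y|\le32/r^p$.

*The set $I$ is not much larger.* Assign each endpoint of $I$ to a point of $Y$ at distance less than $2r$. This makes $I$ a multigraph on $Y$. If $|I|>2|Y|$, it has a cycle of some length $k\le g$.

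The signed sum of $a_e(x^\sigma)$ around this cycle is $\delta$ times a sum of $k$ independent signs. Its $L_p$ norm over $\sigma$ is therefore at least $\delta$. The same sum can be regrouped into $k$ differences between endpoints assigned to a common point of $Y$. Each difference has norm less than $4r$, so $\delta<4rk\le\delta$, a contradiction. □

LEMMA 14. *Suppose that the numbers $\lambda(e)$ are polynomial and that $w_e\le\lambda(e)\le16\,\mathrm{cap}_{G'}(e)$ for every edge of $G$. For a suitable $T=\tilde O(1)$, whp*
$$|\mathcal E_H(x)-\mathcal E_G(x)|\le\epsilon\,\mathcal E_{G'}(x)\quad\text{for all }x.$$

PROOF. Let $\eta=\epsilon/(C\log^2n)$ for a large constant $C$. Split the edges into $O(\log n)$ classes $\mathcal P=\{e:\Lambda\le\lambda(e)<2\Lambda\}$, and fix one class. Let $\mu_e$ and $\tilde\mu_e$ be the weights of $e$ in $G$ and $H$, divided by $\Lambda$. Both are at most $2$.

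By homogeneity, it suffices to bound $|\sum_e(\tilde\mu_e-\mu_e)|a_e|^p|$ by $O(\eta\log n)$ for all $a\in\mathcal A$. Note that $\sum_e\mu_e|a_e|^p\le1$.

Let $\beta_0$ be the largest power of two below $\eta/n^2$. For each power of two $\beta\in[\beta_0,8]$ put
$$\psi_\beta(t)=\min(|t|,2\beta)^p-\min(|t|,\beta)^p,\qquad\chi_\beta(t)=\beta^p\,\mathbf 1[|t|\ge\beta/2].$$
On $[-16,16]$, the sum $\sum_\beta\psi_\beta(t)$ differs from $|t|^p$ by at most $\beta_0^p$. This contributes $O(\eta)$ to the error.

Fix $\beta$. By Lemma 13 and Theorem 7, $\mathcal A$ contains an $\eta\beta$-net of size $\exp(O((\eta\beta)^{-p}\log^{p+2}n))$.

Let $a'$ be a net point and let $\phi\in\{\psi_\beta,\chi_\beta\}$. We have $\phi(t)=O(\min(\beta,|t|)^p)$. So $\sum_e\tilde\mu_e\phi(a'_e)$ is a sum of independent nonnegative terms of size $O(\beta^p/T)$, and its mean is $\sum_e\mu_e\phi(a'_e)=O(1)$. It deviates from the mean by more than $\eta$ with probability at most $2\exp(-\Omega(\eta^2T/\beta^p))$. Take $T$ to be a large multiple of $(\eta^{-1}\log n)^{p+2}$. Then whp no net point has such a deviation.

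If $\|a-a'\|_\infty\le\eta\beta$, then
$$|\psi_\beta(a_e)-\psi_\beta(a'_e)|=O(\eta)\,\chi_\beta(a'_e).$$
Indeed, $\psi_\beta$ is $O(\beta^{p-1})$-Lipschitz, and both values vanish when $|a'_e|<\beta/2$. The error for $\psi_\beta$ is thus $O(\eta)$ on all of $\mathcal A$. Sum over the $O(\log n)$ values of $\beta$. □

**Proof of Theorem 1:** Take $G'=G$ and $\lambda=\mathrm{cap}_G$. Apply Lemmas 12 and 14, together with a Chernoff bound on the number of picks. □

### 3.2 Reduction to threshold queries

By (1), one round of the basic algorithm picks the edges with $z_e\ge\lambda(e)$ in a fresh scaling $z$. We therefore ask for the following primitive.

DEFINITION 15 (READER). *A query is a triple $(e,\lambda,x)$ with $\lambda$ polynomial, $x\in[0,1]^V$, $\Delta_e(x)=1$ and $\mathcal E_G(x)\le\lambda$. An $\epsilon$-reader is a data structure built from a fresh scaling $z$. For any fixed query, whp it answers yes if $z_e\ge\lambda$ and no if $z_e<(1-\epsilon)\lambda$.*

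Let $K_V$ be the complete graph with unit weights, and let $G_\gamma=G+\gamma K_V$.

**Algorithm 1** Sparsification from readers

1. Set $\gamma\leftarrow W$ and $\hat G\leftarrow2WK_V$.
2. For each pair $e$, find $x^e\in[0,1]^V$ with $\Delta_e(x^e)=1$ and $\mathcal E_{\hat G}(x^e)\le\frac43\mathrm{cap}_{\hat G}(e)$. Set $\lambda(e)\leftarrow2\mathcal E_{\hat G}(x^e)$.
3. Ask $T$ unused readers all the queries $(e,\lambda(e),x^e)$. Form a new graph $H$ in which $e$ receives weight $\lambda(e)/T$ for each yes.
4. If $\gamma\le n^{-p-2}$, return $H$. Otherwise set $\hat G\leftarrow2(H+\gamma K_V)$, halve $\gamma$, and go to step 2.

LEMMA 16. *Given $\tilde O(1)$ independent $(\epsilon/6)$-readers, Algorithm 1 whp returns an $\epsilon$-sparsifier. Every graph $H$ that it forms has $\tilde O(|V|)$ edges.*

PROOF. Let $\epsilon'=\epsilon/6$. We maintain the invariant $\mathcal E_{G_\gamma}\le\mathcal E_{\hat G}\le6\mathcal E_{G_\gamma}$ at step 2. It holds initially. It implies that the queries are valid and that
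$$2w_e\le2\,\mathrm{cap}_G(e)\le\lambda(e)\le16\,\mathrm{cap}_{G_\gamma}(e).$$
The queries are independent of the readers that receive them.

Use the scalings of these readers to run the basic algorithm twice. Call its output $H^-$ for thresholds $\lambda$, and $H^+$ for thresholds $(1-\epsilon')\lambda$. Edge by edge, $H^-\le H\le H^+/(1-\epsilon')$. Hence $H$ is a subgraph of $G$, and Lemma 12 bounds its size. Lemma 14, applied to both runs with $G'=G_\gamma$, gives
$$|\mathcal E_H-\mathcal E_G|\le3\epsilon'\mathcal E_{G_\gamma}.\tag{2}$$
Since $3\epsilon'\le1/2$ and $\mathcal E_{G_{\gamma/2}}\le\mathcal E_{G_\gamma}\le2\mathcal E_{G_{\gamma/2}}$, the invariant is restored.

Consider the last iteration and any $x$. Shift $x$ on each component of $G$ so that its minimum there is $0$. This changes neither $\mathcal E_G(x)$ nor $\mathcal E_H(x)$. Nonzero weights are at least $1$, so now $\max_vx_v^p\le n^p\mathcal E_G(x)$. Thus $\mathcal E_{G_\gamma}(x)\le2\mathcal E_G(x)$, and (2) completes the proof. □

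### 3.3 A reader using two passes

**First pass – discarding pairs of large capacity.**

LEMMA 17. *For polynomial $\lambda$, a sketch of dimension $\tilde O(n)$ yields an $\tilde O(n)$-size description of a set $F_\lambda$ of pairs. Whp $F_\lambda$ contains every pair of capacity at most $\lambda$, and $\sum_{f\in F_\lambda}\min(1,w_f/\lambda)=\tilde O(n)$.*

PROOF. Let $h=3g+2$ and $\Lambda=40h^{p-1}\lambda$. The *mass* of a pair is $\pi_f=\min(1,w_f/\Lambda)$. We run $\Theta(\log n)$ independent trials of the following procedure.

**Algorithm 2** One trial of the first pass

1. Choose independent scalings $z$ and $z'$.
2. For $j=0,\dots,\lceil\log_2n\rceil$, sample a set $C_j$ of vertices and a set $E_j$ of pairs, both at rate $2^{-j}$.
3. For each $v$ and $j$, apply Lemma 9 with $M=\Theta(\log^3n)$ to two vectors: $z$ on the pairs from $v$ to $C_j$, and $z'$ on the pairs of $E_j$ at $v$.
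4. Let $Q$ consist of the pairs that receive an estimate of at least $\Lambda/2$.

The graph $Q$ has $\tilde O(n)$ edges. A pair *survives* the trial if its endpoints are more than $h$ hops apart in $Q$. Let $F_\lambda$ be the set of pairs that survive at least half of the trials.

*Pairs of small capacity are kept.* Estimates never exceed true values, so $\Pr[f\in Q]\le4w_f/\Lambda$. By Claim 11, a pair of capacity at most $\lambda$ survives a trial with probability at least $0.9$. It therefore lies in $F_\lambda$ whp.

*Little mass survives.* Let $d(v)=\sum_{f\ni v}\pi_f$, and let $K$ be a large multiple of $\log n$. Pairs touching a vertex with $d(v)<K$ have total mass at most $nK$. Every other vertex has a *level* $j\ge0$, defined by $2^jK\le d(v)<2^{j+1}K$.

Let $v$ have level $j$, and put $\theta=\Lambda/(4L)$. By (1) and a Chernoff bound, both vectors sketched for $(v,j)$ whp satisfy the hypothesis of Lemma 9. So $Q$ contains all their entries of value at least $\Lambda$. Moreover, except with probability $e^{-K}$, some $c(v)\in C_j$ has $z_{v,c(v)}\ge\Lambda$. Fix such centers as a function of $z$ and the sets $C_i$.

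Consider the pairs $\{u,v\}$ whose smaller level is $j$, and view each as an edge $\{c(u),c(v)\}$. This gives a multigraph on $\bigcup_{i\ge j}C_i$, which has at most $2n2^{-j}$ nodes in expectation. Call $f$ kept if $f\in E_j$ and $z'_f\ge\Lambda$. These events are independent of one another and of the centers, and each has probability $2^{-j}\pi_f$. By Claim 10, the far pairs have expected mass at most $4n$.

Whp all kept pairs and all pairs $\{v,c(v)\}$ lie in $Q$. Then a pair that is not far is joined in $Q$ by at most $3g+2=h$ hops. Sum over $j$ and apply Markov's inequality. With probability at least $0.9$ the trial is *good*, meaning that the surviving mass is $O(n\log n)$.

Whp three quarters of the trials are good. Each pair of $F_\lambda$ then survives good trials that make up at least a quarter of all trials. So $F_\lambda$ has mass $O(n\log n)$. Finally, $\min(1,w_f/\lambda)\le(\Lambda/\lambda)\pi_f$. □

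**Second pass – reading the remaining pairs.**

LEMMA 18. *An $\epsilon$-reader can be built in two passes with $\tilde O(n)$ measurements.*

PROOF. In the first pass, compute $F_\mu$ for the $O(\log n)$ powers of two $\mu$ that cover the range of query thresholds. In the second pass, take a fresh scaling $z$ and apply Lemma 9 to its restriction to each $F_\mu$. Put $\theta=\epsilon\mu/(4L)$. By (1), Lemma 17 and a Chernoff bound, some $M=\tilde O(n)$ satisfies the hypothesis whp.

Given a query $(e,\lambda,x)$, choose $\mu\in[\lambda,2\lambda)$. The vector $x$ shows that $\mathrm{cap}_G(e)\le\mu$, so $e\in F_\mu$. Hence $z_e-\epsilon\lambda\le\hat z_e\le z_e$. Answer yes exactly when $\hat z_e\ge(1-\epsilon)\lambda$. □

**Proof of Theorem 2:** Build all readers in parallel by Lemma 18, and apply Lemma 16. Section 6 gives the bound on bits. □

## 4. SPARSIFIERS IN A SINGLE PASS

For $S\subseteq V$ and a pair $e\subseteq S$, let
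$$\kappa_S(e)=\min\Big\{\sum_{f\subseteq S}z_f^2\Delta_f(y)^2:\ \Delta_e(y)=1\Big\}.$$
This is the quadratic capacity in the graph on $S$ with weights $z^2$. The next lemma is essentially the recovery method of [KLM+14, CKL22]. We include a proof because it follows quickly from Lemma 16.

LEMMA 19. *Let $z\ge0$ be a fixed vector with nonzero entries in $[1,n^{O(1)}]$. From $\tilde O(|S|)$ linear measurements of $z$ one obtains estimates that whp satisfy $z_e-\epsilon\sqrt{\kappa_S(e)}\le\hat z_e\le z_e$ for all pairs $e\subseteq S$.*

PROOF. We first build a reader for the weights $z^2$ and exponent $2$. Let $B$ be the signed incidence matrix of all pairs in $S$. Take fresh uniform variables $U'_f$ and a CountSketch matrix $\Pi$, and store $\Pi\,\mathrm{diag}(z_f/\sqrt{U'_f})\,B$. For a query $(e,\lambda,x)$ this gives $\Pi v$, where $v_f^2=z_f^2\Delta_f(x)^2/U'_f$.

The numbers $t_f=z_f^2\Delta_f(x)^2/\lambda$ sum to at most $1$. Therefore
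$$\mathbf E\sum_f\min(1,v_f^2/\lambda)=\sum_ft_f(1+\ln(1/t_f))=O(\log n).$$
Whp the random sum is at most some $K=O(\log n)$. In that case $\|v_{-K}\|_2^2\le K\lambda$. Theorem 8 with $k=16K/\epsilon^2$ estimates $|v_e|$ within $\epsilon\sqrt\lambda/4$. Since $v_e^2$ is the scaled weight of $e$, this answers the query.

Lemma 16 now gives a $\frac12$-sparsifier $H$ of the quadratic energy. For a pair $e$, let $y$ attain its quadratic capacity $c$ in $H$. The vector $v=\mathrm{diag}(z)By$ satisfies $|v_e|=z_e$ and $\|v\|_2^2\le2c\le3\kappa_S(e)$.

An independent CountSketch of $\mathrm{diag}(z)B$ estimates $z_e$ within the known bound $\frac\epsilon4\sqrt{2c}$. Subtract this bound from the estimate. □

Let $P=\max(p,3/2)$. For a large constant $C$, set
$$q=\frac{n^{-(2P-3)/(2P+1)}}{C\log n}.$$

LEMMA 20. *Fix a query $(e,\lambda,x)$. Whp a scaling $z$ of $w$ has the following property. Let $S$ contain the endpoints of $e$, and every other vertex independently with probability $q$. Then with probability at least $0.8$ we have $|S|\le2qn$ and $\kappa_S(e)\le z_e^2+2\lambda^2$.*

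PROOF. Rescale so that $\lambda=1$, and write $\Delta_f=\Delta_f(x)\le1$. Then $\sum_fw_f\Delta_f^P\le1$.

We will deform $x$ by collapsing subintervals of $[0,1]$. For each pair $f$ we can either pay its quadratic energy or collapse the interval that it spans. The cheaper option costs
$$c_f=\min(z_f^2\Delta_f^2,\ \Delta_f).$$
For every $\tau>0$, $\mathbf E\min(z_f,\tau)^2=\int_0^\tau2t\Pr[z_f>t]\,dt\le2w_f\tau$. Taking $\tau=\Delta_f^{-1/2}$ gives
$$\mathbf E\,c_f\le2w_f\Delta_f^{3/2}.\tag{3}$$
This is where the threshold $3/2$ comes from.

By (3), the sum $\sum_fc_f\Delta_f^{P-3/2}$ has mean at most $2$. Its terms are independent and lie in $[0,1]$, so whp it is at most some $K=O(\log n)$. Fix a scaling for which this holds.

Let $\delta=1/(100qn)$. Call a pair $f\ne e$ inside $S$ *relevant* in either of two cases:

- $f$ is disjoint from $e$ and $\Delta_f\ge\delta$;
- $f$ meets $e$ and $\Delta_f\ge1/4$.

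A pair disjoint from $e$ lies in $S$ with probability $q^2$, and a pair meeting $e$ lies in $S$ with probability $q$. By the choice of $q$,
$$\mathbf E_S\sum_{f\text{ relevant}}c_f\le\big(q^2(100qn)^{P-3/2}+4^Pq\big)K\le\frac1{100}.$$
Also, $qn$ grows polynomially in $n$. So with probability at least $0.8$, the relevant pairs have total cost at most $1/10$ and $|S|\le2qn$.

For such an $S$, let $J\subseteq[0,1]$ be the union of:

- the intervals $[0,1/4]$ and $[3/4,1]$;
- all gaps shorter than $\delta$ between consecutive values of $x$ on $S$;
- the intervals spanned by relevant pairs with $c_f=\Delta_f$.

The measure of $J$ is at most $1/2+1/50+1/10<3/4$. Let $y_v$ be the measure of $[0,x_v]\setminus J$. Then $\Delta_e(y)\ge1/4$.

An irrelevant pair $f\ne e$ in $S$ spans an interval covered by $J$, so $\Delta_f(y)=0$. A relevant pair has $z_f^2\Delta_f(y)^2\le c_f$. The vector $y/\Delta_e(y)$ thus shows that $\kappa_S(e)\le z_e^2+16/10$. □

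**Proof of Theorem 3:** By Lemma 16 it suffices to build a reader. Take one scaling $z$ and $\Theta(q^{-2}\log n)$ independent vertex samples of rate $q$. Apply Lemma 19, with accuracy $\epsilon/2$, to each sample of size at most $2qn$. Answer a query with yes exactly when some sample gives $\hat z_e\ge(1-\epsilon)\lambda$.

Whp no estimate exceeds $z_e$, so every yes is permitted. Suppose that $z_e\ge\lambda$. By Lemma 20, whp some sketched sample contains $e$ and has $\kappa_S(e)\le3z_e^2$. Its estimate is at least $(1-\epsilon)z_e$, so the answer is yes.

The dimension is $\tilde O(q^{-2}\cdot qn)=\tilde O(n^{2-4/(2P+1)})$. Section 6 gives the bound on bits. □

## 5. LOWER BOUNDS FOR A SINGLE SKETCH

In this section we prove Theorem 4: for $p>3/2$, approximating one capacity within a constant factor requires dimension $\Omega(n^{2-4/(2p+1)}/\log n)$. Following [CCY26], we hide a long edge by expressing its sketch column through the columns of noisy short edges.

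Say that a vector is *cheaply spanned* by a family if it is a linear combination of the family with coefficient vector of $\ell_2$ norm at most $1$.

CLAIM 21 (see [CCY26]). *In any finite list of vectors in $\mathbb R^D$, all but at most $2D$ are cheaply spanned by the others.*

PROOF. Form the matrix with these columns, and let $\Pi$ be the orthogonal projection onto its row space. Its trace is at most $D$, so all but $2D$ indices have $\Pi_{ii}\le1/2$.

The $i$-th column of $I-\Pi$ is a linear relation among the vectors. Its $i$-th entry is $1-\Pi_{ii}$, and its other entries have squared norm $\Pi_{ii}(1-\Pi_{ii})$. Divide by $1-\Pi_{ii}$. □

**The hard distributions.**

Fix a sketching matrix $A$ with $D$ rows and columns $A_f$. Let $C=2\cdot10^5$, $\tau=\lceil CD/n\rceil$ and $k=\lceil2\log_2n\rceil$. A *unit* consists of disjoint vertex sets $T$ and $S$, of sizes $\tau$ and $C\tau$. A *block* consists of $k$ units, so it has $b=k(C+1)\tau$ vertices.

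Suppose that $D$ is at most a small multiple of the claimed bound. Then $b\le c\,n^{(2p-3)/(2p+1)}$, where the constant $c$ is as small as we wish.

Place the vertices uniformly at random into the following layout:

- blocks numbered $0,\dots,\ell$, where $\ell+1=\lfloor n/(3b)\rfloor$;
- an extra vertex $s$ in block $0$ and an extra vertex $t$ in block $\ell$;
- $\lfloor n/(2\tau+4)\rfloor$ disjoint *anchor cliques* of size $\tau+2$;
- isolated vertices in the remaining positions.

Pairs inside a block or an anchor clique are *heavy*, with base weight $n^2$. Pairs between consecutive blocks are *light*, with base weight $100\sqrt\ell$. All other weights are zero.

In the NO distribution, each base weight is multiplied by an independent variable with density $\varphi(y)=2\cos^2(\pi(y-1))$ on $[1/2,3/2]$. In the YES distribution we also add the edge $st$ with weight $1$.

In the YES case $\mathrm{cap}(s,t)\ge1$. In the NO case, give block $i$ the potential $i/\ell$ and all other vertices the potential $0$. This shows that
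$$\mathrm{cap}(s,t)\le150(b+1)^2\ell^{3/2-p}=O(b^{p+1/2}n^{3/2-p})=O(c^{p+1/2})<1/\alpha.$$
So an $\alpha$-approximation distinguishes the two cases.

LEMMA 22. *With probability at least $0.98$ over the layout, $A_{st}=\sum_f\xi_fA_f$ for a vector $\xi$ supported on heavy and light pairs, with $\sum_{f\text{ light}}\xi_f^2\le\ell$ and $\|\xi\|_2\le4n$.*

PROOF. *Local representations.* Let $T$ be the first set of a unit, and let $v\notin T\cup\{t\}$ be a vertex of some block. Call $v$ *good for $T$* if $A_{vt}$ is cheaply spanned by the columns of the other pairs in $T\cup\{v,t\}$ together with those of the anchor cliques. In that case take the representation of least norm, and write it as
$$A_{vt}=R_T(v)+N_T(v).\tag{4}$$
Here $R_T(v)$ collects the pairs between $t$ and $T$, with coefficient vector $r_T(v)\in\mathbb R^\tau$. The term $N_T(v)$ uses only pairs in $T\cup\{v\}$ and anchor pairs.

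The set $T\cup\{s,t\}$ and the anchor cliques form disjoint cliques of equal size, with at least $n\tau/4\ge CD/4$ edges in total. Given this unordered family of cliques, $st$ is a uniformly random edge of it. By Claim 21, $s$ fails to be good for $T$ with probability at most $8/C$.

*Transitions.* Take two units $(T,S)$ and $(T',S')$. Put $u(v)=(r_T(v),r_{T'}(v))\in\mathbb R^{2\tau}$ if $v$ is good for both $T$ and $T'$, and $u(v)=0$ otherwise. The *transition* from the first unit to the second succeeds if $s$ is good for both sets and $u(s)$ is cheaply spanned by $\{u(v):v\in S\}$.

Given $T$, $T'$, $t$, the anchor cliques and the set $S\cup\{s\}$, the vertex $s$ is uniform in that set. By Claim 21, the transition fails with probability at most $16/C+4/C=10^{-4}$.

If it succeeds, there are coefficients with $\sum_v\gamma_v^2\le1$ and $u(s)=\sum_v\gamma_vu(v)$. We may restrict them to vertices of $S$ that are good for both sets. Subtracting the two instances of (4) for each such vertex gives
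$$R_T(s)-R_{T'}(s)=\sum_{v\in S}\gamma_v\big(N_{T'}(v)-N_T(v)\big).\tag{5}$$

*A chain of transitions.* By Markov's inequality, with probability at least $0.99$ at most a $1/100$ fraction of all transitions fail. Call a unit *poor* if more than a tenth of its outgoing transitions fail. Then at most a tenth of the units are poor.

Success does not depend on where the units are placed. So we may condition on $s$, $t$, the anchor cliques and the unordered set of units, and the arrangement of units into blocks remains uniform.

A unit that is not poor has a successful transition to a non-poor unit for at least half of all possible targets. The next block contains no such target with probability at most $2^{-k}$. Likewise, block $0$ contains only poor units with probability at most $2^{-k}$. By a union bound, except with probability $O(1/n)$ there is a unit $(T_i,S_i)$ in each block $i$ such that all consecutive transitions succeed.

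*Telescoping.* Combining (4) and (5) along this chain gives
$$A_{st}=N_{T_0}(s)+R_{T_\ell}(s)+\sum_{i<\ell}\sum_{v\in S_i}\gamma_v\big(N_{T_{i+1}}(v)-N_{T_i}(v)\big).$$
The only light pairs used here join some $v\in S_i$ to $T_{i+1}$. For each $v$, their coefficients have squared norm at most $\gamma_v^2$, and different vertices $v$ use different pairs. Their total is therefore at most $\ell$.

The right side has at most $2n+2$ terms, each with coefficient norm at most $1$. Hence $\|\xi\|_2\le4n$. □

**Proof of Theorem 4:** Fix a layout as in Lemma 22, and let $w$ be drawn from NO. The sketch in the YES case is distributed as $A(w+\xi)$. It suffices to bound the total variation distance between $w$ and $w+\xi$.

The derivative of $\sqrt\varphi$ has $L_2$ norm $\pi$, so a shift by $h$ moves $\sqrt\varphi$ by at most $\pi|h|$ in $L_2$. Squared Hellinger distance is subadditive over products. Total variation is at most the $L_2$ distance between the square roots of the densities. The distance is therefore at most
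$$\pi\Big(\frac{\ell}{10^4\ell}+\frac{16n^2}{n^4}\Big)^{1/2}<0.04.$$

Including the bad layouts, no decoder distinguishes YES from NO with advantage above $0.06$, even if it is told the layout. This holds for every $A$, and hence for a random $A$. Success probability $2/3$ would give advantage $1/3$, a contradiction. □

## 6. RANDOMNESS AND PRECISION IN SMALL SPACE

It remains to bound the number of bits in Theorems 2 and 3.

Whp all uniform variables exceed $n^{-O(1)}$. We round the multipliers $1/U_f$ and $1/\sqrt{U'_f}$ to $O(\log n)$ bits, and build the readers for the rounded scalings. With enough bits, whp rounding moves no scaled weight across a queried threshold. On an integer stream, each measurement then occupies $O(\log n)$ bits.

The hash functions and vertex samples fit within the stated space, and we store them explicitly. The remaining randomness consists of the uniform variables and the sets $E_j$. It is independent across pairs, and no decoder inspects it.

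We replace it using the argument of [Ind06]. Let $Z$ be the number of bits stored during a pass. By linearity, the final state of the pass can be computed by visiting the pairs in order and reading the random bits of each pair once, in space $O(Z)$. Nisan's generator [Nis92], with a seed of $O(Z\log n)$ bits, therefore preserves the distribution of that state up to total variation $2^{-\Omega(Z)}$. We use an independent seed for each pass.

Finally, Algorithm 1 processes one pair at a time and stores $\hat G$ as a sparse graph plus a multiple of $K_V$. The potentials it needs can be found by searching a grid of inverse polynomial mesh, in $O(n\log n)$ additional bits. The same search serves in Lemma 19, whose constants leave room for a factor $1+o(1)$. Membership in $F_\lambda$ is tested by breadth-first search in the stored graphs $Q$. The total number of bits is thus within the claimed bounds.
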